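\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Sclass}{\mathcal S}
\newcommand{\Nset}{\mathcal N}
\newcommand{\Tset}{\mathcal T}
\newcommand{\Poly}{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]
  {\begin{pf*}{#1.}}
  {\unskip\nobreak\hfill$\blacksquare$\end{pf*}}

\begin{document}
\begin{frontmatter}
\title{Exact Convergence Exponents for Frequency-Domain Identification with Bounded Stochastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, on a logarithmic scale, the size of the consistency set of an exponentially stable system observed at $N$ frequencies with bounded i.i.d.\ noise. For equally spaced samples and every circularly symmetric distribution that comes arbitrarily close to the noise bound, the diameter is $e^{-(1+o(1))x_N}$, where $x_N$ is given by an explicit scalar equation. If the noise attains its bound with probability $p>0$, convergence is exponential, whereas the previous bound was $O(N^{-2}\ln^2N)$. On any polynomially separated grid, the diameter is then the noiseless diameter raised to the power $p/4$, up to a subexponential factor. With random input phases, the result extends to every convex noise set with nonempty interior, and the power is determined by the angles of that set. The lower bounds on the diameter assume that the true system satisfies the prior strictly. For disk noise whose interior part has a mildly regular density, we also prove that the best power achievable by any algorithm is $p/2$, and we attain it with two convex programs.
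\end{abstract}
\begin{keyword}
Frequency domain identification, set membership estimation, sample complexity, minimax error, stochastic noise, integral geometry.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Robust control design requires a model together with a bound on its error in the $\mathcal H_\infty$ norm. Set membership identification obtains both from the consistency set, which contains every system that agrees with the prior information and with the data up to the noise bound \citep{HJN,MT}. The diameter of this set bounds the error of every interpolatory algorithm \citep{CNF}. Against adversarial noise, the diameter stays above the noise level however many samples are taken.

Random bounded noise is more informative, because samples near the boundary of the noise set exclude almost half of the nearby models. This effect has been studied at length for models with finitely many parameters. \citet{BCT} proved convergence of the membership set when the bound is tight, \citet{XL} obtained rates for convex noise sets, and \citet{ZYO} established lower bounds for all estimators. Recent extensions treat bilinear and analytic nonlinear systems \citep{YLY,MGDL}.

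The classes used in $\mathcal H_\infty$ identification are infinite dimensional, so the number of resolved parameters grows with the data. \citet{HS} derived stochastic bounds in this setting from $N$ equally spaced frequency samples. Let $q(s)$ be the probability that a circularly symmetric noise sample is within distance $s$ of the boundary of the noise disk. They bounded the diameter by $O((\ln N/N)^{2/(1+2\beta)})$ when $q(s)\ge cs^\beta$, and by $O(N^{-2}\ln^2N)$ when $p=q(0)>0$. Their lower bound, of order $N^{-1}$, concerns uniform noise. These results leave open how the true rate depends on the distribution, whether $N^{-2}$ is a real barrier, and whether a well-chosen estimate can be much more accurate than the diameter suggests.

We answer these questions at the level of exponents. Sections~\ref{sec:notation} and~\ref{sec:problem} fix the setting. Section~\ref{sec:tools} replaces the random inequalities that define the consistency set by random equalities, and proves that the resulting interpolation problem is stable. Section~\ref{sec:diameter} gives the logarithm of the diameter to first order, for every circularly symmetric distribution that approaches the bound, when the samples are equally spaced and the prior holds strictly. For $p>0$ and systems analytic in the disk of radius $\rho$, the diameter is $\rho^{-pN/4+o(N)}$. The same section treats polynomially separated grids and, with random input phases, convex noise sets. Section~\ref{sec:optimal} shows that the minimax error on equally spaced samples is $\rho^{-pN/2+o(N)}$ when $p>0$ and the interior part of the disk noise has a regular density. Thus the consistency set needs asymptotically twice as many samples to certify an accuracy as the best algorithm needs to achieve it. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

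\section{Notation}\label{sec:notation}

We write $j$ for the imaginary unit, $z_t=e^{jt}$, and $\Poly_b$ for the real polynomials of degree less than $b$. A transfer function is a power series $H(z)=\sum_{i\ge0}[H]_iz^i$ with real coefficients. For $\rho>1$, the space $\mathcal H_{\infty,\rho}$ contains those with $\norm H_{\infty,\rho}=\sup_{|z|<\rho}|H(z)|<\infty$. The maximum of $|H|$ on the unit circle is $\norm H_\infty$, and $d(\mathcal U)$ is the diameter of a set $\mathcal U$ in this norm.

For $t\in(0,\pi)$, put
\[
\omega_t(z)=z^2-2z\cos t+1,\qquad w_t(z)=\rho^2-2z\cos t+z^2/\rho^2 .
\]
For finite $S\subset(0,\pi)$, let $\omega_S=\prod_{t\in S}\omega_t$, $w_S=\prod_{t\in S}w_t$, and $B_S=\omega_S/w_S$. The Blaschke product $B_S$ vanishes at $e^{\pm jt}$, $t\in S$, and has modulus one on $|z|=\rho$. We call $S$ \emph{$h$-separated} if the numbers $\cos t$, $t\in S$, and $\pm1$ are at mutual distance at least $h$. This implies $|S|\le2/h$ and $\sin t\ge\sqrt h$ on $S$. For $\theta,t\in[0,\pi]$,
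\begin{equation}\label{eq:cos}
|\omega_t(z_\theta)|=2|\cos\theta-\cos t|\ge4(\theta-t)^2/\pi^2 .
\end{equation}
Finally, $E_\Lambda=\sqrt\Lambda\,\ln^{3/2}\Lambda$. The positive constants $C,c$ may change from line to line and never depend on $N$.

\section{Problem Formulation}\label{sec:problem}

The unknown system $H_0$ lies in $\Sclass=\{H:\norm H_{\infty,\rho}\le K\}$. It is measured on a set $\Theta\subset(0,\pi)$ of $m$ frequencies. Following \citet{HS}, we count conjugate copies, so $N=2m$. The data and the consistency set are
\begin{gather}
y_t=H_0(z_t)+\eta_t,\qquad t\in\Theta,\nonumber\\
\Tset(y)=\{H\in\Sclass:|y_t-H(z_t)|\le\varepsilon\text{ for all }t\in\Theta\}.\label{eq:T}
\end{gather}
The equally spaced grid is $\Theta=\{(2k-1)\pi/N:1\le k\le m\}$.

Without noise, $H-H_0$ is divisible by $B_\Theta$ for every consistent $H$. The diameter then lies between $(K-\norm{H_0}_{\infty,\rho})\norm{B_\Theta}_\infty$ and $2K\norm{B_\Theta}_\infty$. Evaluating $B_\Theta(0)$ and bounding each factor gives
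\begin{equation}\label{eq:B}
\rho^{-N}\le\norm{B_\Theta}_\infty\le\Big(\frac{2\rho}{1+\rho^2}\Big)^N .
\end{equation}
On the equally spaced grid, $\norm{B_\Theta}_\infty\le2\rho^{-N}$ \citep[Theorem~1]{HS}.

\begin{assumption}\label{ass:disk}
The $\eta_t$ are i.i.d.\ and circularly symmetric, with $|\eta_t|\le\varepsilon$ and $\varepsilon>0$.
\end{assumption}

We then write $\eta_t=(\varepsilon-s_t)e^{j\phi_t}$, where the phases are uniform and independent of the $s_t$, and we set
\[
q(s)=\Pr\{s_t\le s\},\qquad p=q(0).
\]

Circular symmetry can also be created by the experiment. If the input is a multisine with unit amplitudes and random phases \citep{PS}, dividing the output by the input rotates the noise by a known random angle. This leads to a more general model.

\begin{assumption}\label{ass:convex}
We have $\eta_t=e^{j\phi_t}\xi_t$. The $\xi_t$ are i.i.d.\ with an arbitrary law $\nu$ on a compact convex set $\Nset\subset\C$ with nonempty interior. The $\phi_t$ are known, i.i.d.\ uniform, and independent of the $\xi_t$. The constraint in \eqref{eq:T} is replaced by $e^{-j\phi_t}(y_t-H(z_t))\in\Nset$.
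\end{assumption}

If $\Nset$ is the disk $|w|\le\varepsilon$, the consistency set does not use the phases. Assumption~\ref{ass:disk} is therefore a special case.

\begin{assumption}\label{ass:grid}
For a fixed $a\ge2$, the grid $\Theta$ is $N^{-a}$-separated.
\end{assumption}

By \eqref{eq:cos}, this includes the equally spaced grid. It also allows logarithmic grids with polynomial range and grids confined to a band. Our goal is to find the first-order asymptotics of $\ln d(\Tset(y))$, and of the logarithm of the smallest error that any algorithm can achieve.

\section{Reduction to Random Interpolation}\label{sec:tools}

\subsection{From inequalities to equalities}

Near $H_0$, a noise sample on the boundary confines $H(z_t)-H_0(z_t)$ to a randomly rotated sector. The next lemma shows that, for the purpose of meeting a convex set, such a sector is exactly equivalent to a random subspace.

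\begin{lemma}\label{lem:cones}
Let $\mathcal C\subset\C^m$ be compact and convex. For each $k$, let $C_k$ be $\C$, or $\{0\}$, or a closed sector with apex $0$ and opening $\gamma_k\le\pi$ rotated by an independent uniform angle. In the first two cases put $L_k=C_k$. In the third, let $L_k$ be, independently,
\[
\begin{cases}
\C&\text{with probability }\gamma_k/(2\pi),\\
\text{a uniform line through }0&\text{with probability }1/2,\\
\{0\}&\text{with probability }(\pi-\gamma_k)/(2\pi).
\end{cases}
\]
Then $\prod_kC_k$ and $\prod_kL_k$ meet $\mathcal C$ with the same probability.
\end{lemma}
\begin{proof}
Replace one factor at a time, conditioning on the others. Let $X\subset\C$ be the set of $k$th coordinates of the points of $\mathcal C$ that satisfy the other constraints. It is compact and convex. If $X$ is empty, both conditional probabilities are zero, and if $0\in X$, both are one. Otherwise $X$ subtends an angle $\alpha<\pi$ at the origin. The sector meets $X$ with probability $(\gamma_k+\alpha)/(2\pi)$. The subspace meets it with probability $\gamma_k/(2\pi)+\frac12\cdot\alpha/\pi$, which is the same.
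\end{proof}

\begin{remark}
The one-coordinate step is the planar conic kinematic formula \citep{SW}. For half-spaces, the argument goes back to \citet{Wendel} and \citet{Cover}. \citet{ALMT} used the kinematic formula to locate phase transitions for cones under a full random rotation. Here only the individual coordinates are rotated, and $\mathcal C$ need not be a cone. The latter allows the lemma to measure exponentially small widths.
\end{remark}

\subsection{Interpolation with random phases}

A line constraint has the form $\ell_t(G)=0$, where
\[
\ell_t(G)=\Re\{e^{-j\phi_t}G(z_t)\}
\]
and $\phi_t$ is uniform. Counting dimensions suggests that it is worth half of a noiseless sample. This count determines an exponent only if the linear equations are not exponentially ill-conditioned, relative to the natural weights. The following lemma is the main technical step.

Fix $0<h\le\min\{1/2,(\rho-1)^2\}$ and define the truncated potentials
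\begin{gather*}
U_S(z)=\sum_{t\in S}\ln\max\{|\omega_t(z)|,h\},\qquad V_S(z)=\ln|w_S(z)|,\\
J_S(z)=U_S(z)-V_S(z).
\end{gather*}
Thus $|B_S|\le e^{J_S}$, and $J_S=0$ on $|z|=\rho$. Adding a point to $S$ changes each potential by at most $C\ln(1/h)$ on $|z|\le\rho$.

\begin{lemma}\label{lem:interp}
Let $S$ be $h$-separated with $b=|S|\ge1$, and let the $\phi_t$, $t\in S$, be i.i.d.\ uniform. With probability at least $1-2h$, the following statements hold with $C=C(\rho)$.
\begin{enumerate}
\item[(a)] The map $P\mapsto(\ell_t(P))_{t\in S}$ is a bijection from $\Poly_b$ to $\R^b$. For $P\in\Poly_b$ and $|z|\le\rho$,
\[
|P(z)|e^{-U_S(z)/2}\le h^{-C}\max_{t\in S}|\ell_t(P)|e^{-U_S(z_t)/2}.
\]
\item[(b)] For every $G\in\mathcal H_{\infty,\rho}$ and $|z|=1$,
\[
\frac{|G(z)|}{e^{J_S(z)/2}}\le h^{-C}\Big(\norm G_{\infty,\rho}+\max_{t\in S}\frac{|\ell_t(G)|}{e^{J_S(z_t)/2}}\Big).
\]
\item[(c)] For each $t_*\in S$, some $G\in\mathcal H_{\infty,\rho}$ satisfies $\norm G_{\infty,\rho}\le1$, $|G|\le e^{J_S/2}$ on the unit circle, $\ell_t(G)=0$ for $t\in S\setminus\{t_*\}$, and $\ell_{t_*}(G)\ge h^Ce^{J_S(z_{t_*})/2}$.
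\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

The sets to which we apply this lemma are random subsets of the grid. Their potentials concentrate.

\begin{lemma}\label{lem:subset}
Let $\Lambda$ be large and $h=\Lambda^{-a'}$ for a fixed $a'\ge3$. Let $S$ contain each point of $\Theta$ independently with probability $\lambda$, where $\lambda m\le\Lambda$. With probability at least $1-\Lambda^{-3}$, on the whole unit circle,
\[
\big||S|-\lambda m\big|+|U_S-\lambda U_\Theta|+|J_S-\lambda J_\Theta|\le CE_\Lambda .
\]
If $\Theta$ is equally spaced, then $|\lambda J_\Theta+\lambda N\ln\rho|\le C\ln\Lambda$ on the unit circle. The constants depend only on $\rho$ and $a'$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:subset}.
\end{proof}

\section{Size of the Consistency Set}\label{sec:diameter}

\subsection{Equally spaced samples and arbitrary distributions}

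At accuracy $e^{-x}$, about $x/\ln\rho$ impulse response coefficients matter. About $mq(\varepsilon e^{-x})$ samples are close enough to the boundary to be useful, and Lemma~\ref{lem:cones} turns half of them into real equations. Balancing the two counts suggests the definition
\begin{equation}\label{eq:x}
x_N=\sup\{x\ge0:\ 4x\le Nq(\varepsilon e^{-x})\ln\rho\}.
\end{equation}
If $q(s)>0$ for all $s>0$, then $x_N\to\infty$.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass:disk} hold, let $\Theta$ be equally spaced, and let $\norm{H_0}_{\infty,\rho}<K$. There is a constant $C$, depending only on $\rho,K,\varepsilon$ and $\norm{H_0}_{\infty,\rho}$, such that whenever $x_N\ge C$,
\begin{equation}\label{eq:all}
\big|\ln d(\Tset(y))+x_N\big|\le C\sqrt{x_N}\,\ln^{3/2}x_N
\end{equation}
with probability at least $1-Cx_N^{-2}$. The upper bound on the diameter holds for all $H_0\in\Sclass$, with $C$ independent of $H_0$.
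\end{theorem}
\begin{proof}
Write $x=x_N$, $\Lambda=x/\ln\rho$, $h=\Lambda^{-10}$, $E=E_\Lambda$, and $q_0=4\Lambda/N\le1$. Monotonicity of $q$ and \eqref{eq:x} give
\begin{equation}\label{eq:q0}
q(\varepsilon e^{-x-1})\le q_0\le q(\varepsilon e^{-x+1}).
\end{equation}
Let $t_*$ be a multiple of $2\pi/N$ nearest to $\pi/2$. Let $S$ contain each grid point independently with probability $q_0/2$, so that its mean size is $\Lambda$. By \eqref{eq:cos}, each point of $\Theta\cup\{0,t_*,\pi\}$ has at most $CN\sqrt h$ other grid points whose cosines are within $h$ of its own. Hence $S\cup\{t_*\}$ fails to be $h$-separated with probability at most $C\Lambda^2\sqrt h$. Together with Lemma~\ref{lem:subset}, this shows that, with probability at least $1-C\Lambda^{-3}$, the set $S\cup\{t_*\}$ is $h$-separated and
\begin{equation}\label{eq:JS}
|\tfrac12J_S(z)+x|\le CE,\qquad|z|=1 .
\end{equation}

\emph{Upper bound.} Put $s=\varepsilon e^{1-x}$. By \eqref{eq:q0}, we can use auxiliary randomness to mark each frequency independently with probability $q_0$, independently of the phases, so that every marked $t$ has $s_t\le s$. Let $H\in\Tset(y)$ and $G=H-H_0$. As in \citet[Appendix~C]{HS}, the constraint $|G(z_t)-\eta_t|\le\varepsilon$ implies $\Re\{e^{-j\phi_t}G(z_t)\}\ge-s_t$. At a marked frequency, $G(z_t)+se^{j\phi_t}$ therefore lies in a uniformly rotated half-plane.

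Fix an index $i$, a sign, and a level $\tau>0$. Let $\mathcal C$ be the set of vectors $(G(z_t)+e_t)_{t\in\Theta}$ with
\[
\norm G_{\infty,\rho}\le2K,\qquad\pm[G]_i\ge\tau,\qquad|e_t|\le s .
\]
It is convex, and compact by Montel's theorem. Conditionally on the marks, apply Lemma~\ref{lem:cones} with the half-planes at marked frequencies and $\C$ elsewhere. The frequencies that receive a line form a set distributed as $S$. Thus the probability that some consistent $H$ has $\pm[H-H_0]_i\ge\tau$ is at most the probability that some $G$ satisfies
\[
\norm G_{\infty,\rho}\le2K,\quad\pm[G]_i\ge\tau,\quad|\ell_t(G)|\le s\ \ (t\in S),
\]
where the $\ell_t$ have new uniform phases. By Lemma~\ref{lem:interp}(b) and \eqref{eq:JS}, outside an event of probability $C\Lambda^{-3}$, all such $G$ have $|[G]_i|\le\norm G_\infty\le e^{-x+CE}$. Take $\tau$ to be twice this bound, and take a union bound over both signs and $i<\Lambda$. The coefficients with $i\ge\Lambda$ have total modulus at most $C\rho^{-\Lambda}=Ce^{-x}$. Summing the coefficients gives $d(\Tset(y))\le e^{-x+CE}$ with probability at least $1-C\Lambda^{-2}$.

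\emph{Lower bound.} Put $s=\varepsilon e^{-x-1}$. Now mark with probability $q_0$ so that every $t$ with $s_t\le s$ is marked. Suppose $\norm G_\infty\le s$. Then $H_0+G$ satisfies the constraint at every unmarked frequency. At a marked frequency, it suffices that $G(z_t)$ lie in the sector with axis $e^{j\phi_t}$ and opening $\gamma=2\arccos(s/(2\varepsilon))$. Indeed, $G(z_t)$ is then within $\varepsilon$ of both $0$ and $\varepsilon e^{j\phi_t}$, and $\eta_t$ lies on the segment between them.

Draw an independent uniform phase at $t_*$ and condition on it. Apply Lemma~\ref{lem:cones} to these sectors and to the sample vectors of all $G$ with
\begin{equation}\label{eq:lowerset}
\norm G_{\infty,\rho}\le K-\norm{H_0}_{\infty,\rho},\quad\norm G_\infty\le s,\quad\ell_{t_*}(G)\ge\tau .
\end{equation}
Since $\pi-\gamma\le Ce^{-x}$, some frequency receives the subspace $\{0\}$ with probability at most $C\Lambda e^{-x}$. The frequencies that receive a line again form a set distributed as $S$. Take the function given by Lemma~\ref{lem:interp}(c) for $S\cup\{t_*\}$ and multiply it by $e^{-C'E}$, with $C'$ large. By \eqref{eq:JS}, it satisfies \eqref{eq:lowerset} with $\tau=e^{-x-CE}$, as well as all the line constraints. Lemma~\ref{lem:cones} now shows that, with probability at least $1-C\Lambda^{-3}$, some $G$ satisfying \eqref{eq:lowerset} has $H_0+G\in\Tset(y)$. Since $H_0\in\Tset(y)$, the diameter is at least $\tau$.
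\end{proof}

\begin{remark}
The constants do not depend on the noise distribution, which enters only through $x_N$. If $p>0$, then $x_N\sim\frac14pN\ln\rho$. The bound $O(N^{-2}\ln^2N)$ of \citet[Theorem~4(a)]{HS} is thus replaced by an exponential rate with a matching lower bound. Their argument compares the peak error with one nearby sample through a second derivative estimate, so its bound cannot decay faster than $N^{-2}$. Lemma~\ref{lem:interp} uses all the informative samples together.
\end{remark}

\subsection{General grids and noise sets}

For $\xi\in\partial\Nset$, let $\gamma(\xi)\in(0,\pi]$ be the opening of the tangent cone of $\Nset$ at $\xi$. It equals $\pi$ except at corners. Define
\begin{equation}\label{eq:chi}
\chi=\int_{\partial\Nset}\Big(\frac34-\frac{\gamma(\xi)}{2\pi}\Big)\,d\nu(\xi).
\end{equation}
Under Assumption~\ref{ass:disk}, $\chi=p/4$. The next theorem shows that the grid and the noise affect the exponent through separate factors.

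\begin{theorem}\label{thm:grid}
Let Assumptions~\ref{ass:convex} and~\ref{ass:grid} hold, and fix $H_0$ with $\norm{H_0}_{\infty,\rho}<K$. As $N\to\infty$,
\begin{equation}\label{eq:grid}
\frac1N\Big(\ln d(\Tset(y))-\chi\ln\norm{B_\Theta}_\infty\Big)\to0
\end{equation}
in probability. Moreover, for every $H_0\in\Sclass$, we have $d(\Tset(y))\le\norm{B_\Theta}_\infty^\chi e^{CE_N}$ with probability at least $1-CN^{-2}$, where $C$ depends only on $\rho,K,a$.
\end{theorem}
\begin{proof}
Put $h=N^{-a-1}$ and $E=E_N$. We first choose a test frequency. Let $z_\theta$ maximize $J_\Theta$ on the unit circle. Moving $\cos\theta$ by at most $h$ gives a frequency $t_*$ for which $\Theta\cup\{t_*\}$ is $h$-separated. This changes at most one term of $J_\Theta$ by $O(1)$ and every other term by $O(1/N)$. No truncation is active at $z_*=z_{t_*}$, so $J_Z(z_*)=\ln|B_Z(z_*)|$ for all $Z\subset\Theta$. Hence
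\begin{equation}\label{eq:test}
J_\Theta(z_*)\le\ln\norm{B_\Theta}_\infty\le\max_{|z|=1}J_\Theta(z)\le J_\Theta(z_*)+C .
\end{equation}

\emph{Upper bound.} For $G=H-H_0$, the constraint at $t$ reads $G(z_t)\in e^{j\phi_t}(\xi_t-\Nset)$. If $\xi_t\in\partial\Nset$, this set lies in a uniformly rotated sector of opening $\gamma(\xi_t)$. Discard the other constraints, and form the subspaces of Lemma~\ref{lem:cones} conditionally on the $\xi_t$. Let $Z$ be the set of frequencies that receive $\{0\}$, and $S$ the set that receive a line. Each set contains the grid points independently, with respective probabilities
\[
\lambda_0=\int_{\partial\Nset}\frac{\pi-\gamma}{2\pi}\,d\nu,\qquad\lambda_1=\frac{\nu(\partial\Nset)}2 ,
\]
and $\lambda_0+\lambda_1/2=\chi$.

If $\norm G_{\infty,\rho}\le2K$ and $G$ satisfies the subspace constraints, then $G=B_ZF$ with $\norm F_{\infty,\rho}\le2K$. Given $Z$ and $S$, the values $F(z_t)$, $t\in S$, are confined to independent uniform lines. Lemmas~\ref{lem:interp}(b) and~\ref{lem:subset} show that, with probability at least $1-CN^{-3}$, every such $G$ satisfies
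\[
|G(z)|\le h^{-C}e^{J_Z(z)+J_S(z)/2}\le e^{\chi J_\Theta(z)+CE},\qquad|z|=1 .
\]
As in Theorem~\ref{thm:all}, Lemma~\ref{lem:cones} transfers this bound to the original constraints for one real linear functional at a time. Use it for $\pm[G]_i$, $i<N$, and for $\pm\Re G(z_t)$ and $\pm\Im G(z_t)$, $t\in\Theta$. The remaining coefficients contribute at most $C\rho^{-N}\le C\norm{B_\Theta}_\infty^\chi$. With probability at least $1-CN^{-2}$, all $G\in\Tset(y)-H_0$ therefore satisfy
\begin{equation}\label{eq:pointwise}
\begin{aligned}
\norm G_\infty&\le\norm{B_\Theta}_\infty^\chi e^{CE},\\
|G(z_t)|&\le e^{\chi J_\Theta(z_t)+CE},\qquad t\in\Theta .
\end{aligned}
\end{equation}

\emph{Lower bound.} Fix $0<\alpha<1$. For interior $\xi$, put $C(\xi)=\C$. For $\xi\in\partial\Nset$, let $C(\xi)$ be the sector with the same axis as the tangent cone of $\xi-\Nset$ at $0$ and with opening $(1-\alpha)\gamma(\xi)$. By convexity, $\xi-\Nset$ contains the part of $C(\xi)$ within some distance $r(\xi)>0$ of the origin. Choose $r_0>0$ with $\nu\{r(\xi)<r_0\}\le\alpha$, and redefine $C(\xi)=\{0\}$ when $r(\xi)<r_0$. Put $\kappa=\min\{r_0,K-\norm{H_0}_{\infty,\rho}\}$. Then $H_0+G$ is consistent whenever $\norm G_{\infty,\rho}\le\kappa$ and $G(z_t)\in e^{j\phi_t}C(\xi_t)$ for all $t$.

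For these cones, the sets $Z$ and $S$ have inclusion probabilities at most $\lambda_0+2\alpha$ and $\lambda_1$. Draw an independent uniform phase at $t_*$. Take $F$ from Lemma~\ref{lem:interp}(c) for $S\cup\{t_*\}$, with each phase reduced by $\arg B_Z(z_t)$. Then $G=\kappa B_ZF$ satisfies all the subspace constraints. By Lemma~\ref{lem:subset} and \eqref{eq:test}, with probability tending to one,
\[
\ell_{t_*}(G)\ge\kappa h^Ce^{J_Z(z_*)+J_S(z_*)/2}\ge\kappa\norm{B_\Theta}_\infty^{\chi+2\alpha}e^{-CE}.
\]
Lemma~\ref{lem:cones} gives the same lower bound for $d(\Tset(y))$. Since $\norm{B_\Theta}_\infty^{2\alpha}\ge\rho^{-2\alpha N}$ and $\alpha$ is arbitrary, \eqref{eq:grid} follows.
\end{proof}

\begin{remark}
Under these hypotheses, \eqref{eq:B} shows that the consistency set shrinks exponentially if and only if $\nu(\partial\Nset)>0$. It also shows that equal spacing gives the best exponent for every noise law. The number $2\chi$ is the mean statistical dimension of the normal cone of $\Nset$ at the noise sample, in the sense of \citet{ALMT}.
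\end{remark}

\section{Optimal Identification Error}\label{sec:optimal}

The consistency set uses a boundary sample as an inequality, although the true system satisfies it with equality. We now show how much an algorithm can gain from this fact. We return to disk noise, and exclude further singularities inside the disk.

\begin{assumption}\label{ass:regular}
Assumption~\ref{ass:disk} holds with $p>0$. If $p<1$, the law of $\eta_t$ given $|\eta_t|<\varepsilon$ has a density $f$ on $\C$ with $\norm{f(\cdot+w)-f}_{L^1}\le C_f|w|^\beta$ for some $C_f,\beta>0$ and all $w$.
\end{assumption}

This condition holds for uniform and truncated Gaussian densities. Consider the following algorithm, which does not use $p$ or $f$.
\begin{enumerate}
\item[1.] Find any $H_1\in\Tset(y)$. Put $e_t=y_t-H_1(z_t)$ and $\widehat A=\{t:|e_t|\ge\varepsilon-e^{-\sqrt N}\}$. For $t\in\widehat A$, let $n_t=e_t/|e_t|$ and $\varpi_t=|B_{\widehat A}'(z_t)|^{1/2}$.
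\item[2.] Return a maximizer $\widehat H$, over $H\in\Tset(y)$, of
\begin{equation}\label{eq:step2}
\min_{t\in\widehat A}\ \frac{\Re\{\overline{n_t}(y_t-H(z_t))\}-\varepsilon}{\varpi_t}.
\end{equation}
If $\widehat A$ is empty, return $H_1$.
\end{enumerate}
Both steps are convex programs in the sampled values of $H$, with the prior expressed by the Pick matrix condition \citep{CNF}. The first step detects the boundary samples. The second pushes their residuals back to the boundary, with a linearization error equal to the square of the first error.

\begin{theorem}\label{thm:minimax}
Let Assumptions~\ref{ass:grid} and~\ref{ass:regular} hold. There is a constant $C$, depending only on $\rho,K,\varepsilon,a$ and the noise law, such that the following hold with probability $1-o(1)$ as $N\to\infty$.
\begin{enumerate}
\item[(a)] For every $H_0\in\Sclass$, the algorithm above satisfies
\[
\lVert\widehat H-H_0\rVert_\infty\le\norm{B_\Theta}_\infty^{p/2}e^{CE_N}.
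\]
\item[(b)] For every measurable algorithm $\mathcal A$, even one that knows the noise law, there is a deterministic $H_0\in\Sclass$, depending on $\mathcal A$ and $\Theta$, for which
\[
\norm{\mathcal A(y)-H_0}_\infty\ge\norm{B_\Theta}_\infty^{p/2}e^{-CE_N\ln N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:minimax}. Put $h=N^{-a-1}$, $E=E_N$, and $A=\{t:|\eta_t|=\varepsilon\}$. A shift by $2s$ moves a quarter of the annulus $\varepsilon-s\le|w|<\varepsilon$ outside the disk. Hence $q(s)-p\le4C_f(2s)^\beta$. With probability $1-o(1)$, no sample has $0<s_t\le2e^{-\sqrt N}$. By \eqref{eq:B} and \eqref{eq:pointwise}, we also have $\norm{H_1-H_0}_\infty\le e^{-cN}$. On these events, $\widehat A=A$.

For $t\in A$, we have $|B_A'(z_t)|=2h^{-1}\sin t\;e^{J_A(z_t)}$. Lemma~\ref{lem:subset} therefore gives
\[
\varpi_t=e^{J_A(z_t)/2+O(\ln N)}=e^{pJ_\Theta(z_t)/2+O(E)} .
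\]
Let $\tau_t$ be the second bound in \eqref{eq:pointwise}, with $\chi=p/4$. Then $\tau_t^2\le e^{CE}\varpi_t$. Since $|e_t-\eta_t|\le\tau_t$, we have $|n_t-e^{j\phi_t}|\le2\tau_t/\varepsilon$, and so
\[
0\ge\Re\{\overline{n_t}\eta_t\}-\varepsilon=-\tfrac\varepsilon2|n_t-e^{j\phi_t}|^2\ge-e^{CE}\varpi_t .
\]
Thus the value of \eqref{eq:step2} at $H_0$ is at least $-e^{CE}$. Put $G=\widehat H-H_0$. Optimality and consistency of $\widehat H$ give
\[
0\ge\Re\{\overline{n_t}(\eta_t-G(z_t))\}-\varepsilon\ge-e^{CE}\varpi_t .
\]
Subtracting the last two displays yields $|\Re\{\overline{n_t}G(z_t)\}|\le e^{CE}\varpi_t$. Replacing $n_t$ by $e^{j\phi_t}$ costs at most $2\tau_t^2/\varepsilon$, because $|G(z_t)|\le\tau_t$. Hence $|\ell_t(G)|\le e^{J_A(z_t)/2+CE}$ for $t\in A$, where $\ell_t$ uses the true noise phase.

Given $A$, these phases are i.i.d.\ uniform. The event in Lemma~\ref{lem:interp}(b) covers all $G$ simultaneously, so $|G|\le e^{J_A/2+CE}$ on the unit circle. Lemma~\ref{lem:subset} and \eqref{eq:test} complete the proof.
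\end{proof}

Combining the two exponents with \eqref{eq:B} gives the sample complexity, including its leading constant.

\begin{corollary}\label{cor:samples}
Let Assumption~\ref{ass:regular} hold and fix $\alpha>0$. For an accuracy $\zeta\to0$, put $D=\ln(1/\zeta)/(p\ln\rho)$ and let $N\to\infty$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] On the equally spaced grid, $N\ge(4+\alpha)D$ gives $d(\Tset(y))\le\zeta$, and $N\ge(2+\alpha)D$ gives $\lVert\widehat H-H_0\rVert_\infty\le\zeta$.
\item[(b)] On any grid satisfying Assumption~\ref{ass:grid}, $N\le(4-\alpha)D$ gives $d(\Tset(y))>\zeta$ for each fixed $H_0$ with $\norm{H_0}_{\infty,\rho}<K$. If $N\le(2-\alpha)D$, every algorithm has error greater than $\zeta$ for some $H_0\in\Sclass$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorems~\ref{thm:grid} and~\ref{thm:minimax}, with $\norm{B_\Theta}_\infty\le2\rho^{-N}$ for (a) and $\norm{B_\Theta}_\infty\ge\rho^{-N}$ for (b).
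\end{proof}

\begin{remark}
Every interpolatory algorithm is optimal within a factor of two in the worst case \citep{CNF}. Under Assumption~\ref{ass:regular}, the bound shared by all these algorithms is instead only the square root of the optimal error, up to subexponential factors. The optimal estimate $\widehat H$ is itself interpolatory. Its accuracy cannot be certified from the noise bound alone, since every model is at distance at least $d(\Tset(y))/2$ from some consistent system.
\end{remark}

\section{Examples}\label{sec:examples}

The following examples evaluate \eqref{eq:x} and \eqref{eq:chi} for equally spaced samples and $\norm{H_0}_{\infty,\rho}<K$. They are consequences of the theorems and involve no simulation.

\subsection{Noise of fixed magnitude}

If $|\eta_t|=\varepsilon$, the diameter, the optimal error, and the noiseless diameter decay as $\rho^{-N/4}$, $\rho^{-N/2}$, and $\rho^{-N}$, up to subexponential factors. For $\rho=1.25$, one more decimal digit of accuracy asymptotically costs about $41$, $21$, and $10$ samples, respectively. \citet[Section~6.2]{HS} compare this case with an $N^{-2}$ reference for $N\le80$. In that range $x_N<4.5$, which is too small for \eqref{eq:all} to distinguish the two laws.

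Exact knowledge of the bound is not needed for the initial exponential decay. If $|\eta_t|=\varepsilon-s_0$ with $s_0$ small, then
\[
x_N=\min\{\tfrac14N\ln\rho,\ \ln(\varepsilon/s_0)\}.
\]
Theorem~\ref{thm:all} then describes both the decay and the floor caused by overestimating the noise.

\subsection{Distributions without boundary mass}

If $q(s)\sim c\,(\ln(\varepsilon/s))^{-\kappa}$ as $s\to0$, with $\kappa>0$, then
\[
\ln d(\Tset(y))\sim-\big(\tfrac14cN\ln\rho\big)^{1/(1+\kappa)}.
\]
If $q(s)$ is of order $s^\beta$, then $d(\Tset(y))=N^{-1/\beta+o(1)}$. For every $\beta>0$, this exponent exceeds the value $2/(1+2\beta)$ in \citet[Theorem~4(b)]{HS}. Theorem~\ref{thm:all} does not determine the logarithmic factors in this polynomial regime.

\subsection{Noise sets with corners}

Let $\Nset$ be a square, and use random input phases. Suppose that the real and imaginary parts of $\xi_t$ are independent and that each saturates with probability $r$. An edge sample contributes $1/4$ to \eqref{eq:chi}, and a corner sample contributes $1/2$. Hence $\chi=2r(1-r)/4+r^2/2=r/2$, and the diameter is $\rho^{-rN/2+o(N)}$. Noise supported on the vertices of an equilateral triangle gives $\chi=7/12$.

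\section{Conclusion}\label{sec:conclusion}

For equally spaced samples and circularly symmetric noise, one scalar equation gives the convergence exponent of the consistency set. When the noise has mass on the boundary, the diameter on a polynomially separated grid is an explicit power of the noiseless diameter. For disk noise with a regular interior part, two convex programs double that power, and no algorithm does better. We have not determined the subexponential factors, the minimax exponent for noise sets with corners, or the effect of choosing frequencies adaptively.

\appendix
\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

\emph{Two deterministic estimates.} For fixed $|z|\le\rho$, both $|\omega_t(z)|^2$ and $|w_t(z)|^2$ are convex functions of $\cos t$, and $|w_t(z)|\ge(\rho-1)^2$. As functions of $t$, the summands of $U$ and $V$ therefore have at most two intervals of monotonicity. Their suprema and total variations are at most $C\ln(1/h)$. If $T$ consists of every second element of $S$, it follows that
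\begin{equation}\label{eq:half}
|U_T-\tfrac12U_S|+|V_T-\tfrac12V_S|\le C\ln(1/h),\qquad|z|\le\rho .
\end{equation}

Next, let $T$ be any nonempty $h$-separated set. At a zero $\zeta=e^{\pm jt}$ of $\omega_T$, and for $|z|\le\rho$,
\[
|\omega_T'(\zeta)|=\frac{2\sin t}{h}\,e^{U_T(\zeta)},\qquad\Big|\frac{\omega_T(z)}{z-\zeta}\Big|\le\frac{1+\rho}h\,e^{U_T(z)} .
\]
Lagrange interpolation at these zeros gives, for $P\in\Poly_{2|T|}$,
\begin{equation}\label{eq:lagrange}
|P(z)|e^{-U_T(z)}\le h^{-C}\max_{t\in T}|P(z_t)|e^{-U_T(z_t)} .
\end{equation}

\emph{Ratios of determinants.} Let $D(\phi)$ be the determinant of the matrix $(\ell_t(z^i))_{t\in S,\,0\le i<b}$. It is a trigonometric polynomial in the phases. Its coefficient of $\prod_te^{-j\phi_t}$ is $2^{-b}$ times a nonzero Vandermonde determinant, so $D\ne0$ almost surely. This proves bijectivity. Define $Q_u\in\Poly_b$, $u\in S$, and a real matrix $Y$ by
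\[
e^{-j\phi_t}Q_u(z_t)=\delta_{tu}+jY_{tu},\qquad t,u\in S .
\]
Let $D_t$ be the value of $D$ after adding $\pi/2$ to $\phi_t$, and let $D_{tu}$ be its value after doing so for two distinct phases. This operation replaces a real part by an imaginary part. Computing in the basis $(Q_u)$ gives
\[
\frac{D_t}D=Y_{tt},\qquad\frac{D_{tu}}{D_t}\cdot\frac{D_t}D=Y_{tt}Y_{uu}-Y_{tu}Y_{ut}.
\]
As a function of one phase $\phi_t$, the determinant has the form $R\cos(\phi_t-\psi)$, with $R\ne0$ almost surely. Each ratio $D_t/D$ and $D_{tu}/D_t$ therefore has the standard Cauchy law. There are $b^2$ ratios. With probability at least $1-h$, all have modulus at most $M=b^2/h$, and then
\begin{equation}\label{eq:product}
|Y_{tt}|\le M,\qquad|Y_{tu}Y_{ut}|\le2M^2 .
\end{equation}
This use of one- and two-coordinate changes follows the resolvent estimates of \citet{AM} for random operators.

\emph{A hidden symmetry.} The product bound \eqref{eq:product} alone would allow one of its factors to be exponentially large. For $P,Q\in\Poly_b$, however,
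\[
\Im\{P(z_\theta)\overline{Q(z_\theta)}\}=\sin\theta\;R(\cos\theta)
\]
for a polynomial $R$ of degree at most $b-2$. The divided difference of $R$ at the $b$ points $\cos t$ vanishes. Hence
\begin{gather*}
\sum_{t\in S}c_t\,\Im\{P(z_t)\overline{Q(z_t)}\}=0,\\
c_t^{-1}=\sin t\prod_{u\in S\setminus\{t\}}2(\cos t-\cos u).
\end{gather*}
Taking $P=Q_t$ and $Q=Q_u$ gives $c_tY_{tu}=c_uY_{ut}$. Also $|c_t|^{-1}=h^{-1}\sin t\;e^{U_S(z_t)}$. With \eqref{eq:product}, this yields
\[
|Y_{tu}|\le\sqrt2M\,|c_u/c_t|^{1/2}\le h^{-C}e^{(U_S(z_t)-U_S(z_u))/2}.
\]

\emph{Part (a).} Expand $P=\sum_u\ell_u(P)Q_u$. The last estimate proves the required inequality at the points $z=z_t$, $t\in S$. Now let $T$ consist of the first, third, fifth, \dots\ elements of $S$, so that $2|T|\ge b$. Estimates \eqref{eq:lagrange} and \eqref{eq:half} extend the inequality to all $|z|\le\rho$.

\emph{Parts (b) and (c).} Let $T$ consist instead of the second, fourth, \dots\ elements of $S$, so that $2|T|\le b$. Apply part~(a) with the phases $\phi_t+\arg w_T(z_t)$, which are again i.i.d.\ uniform. This excludes a further event of probability at most $h$. By \eqref{eq:half}, every $F=P/w_T$ with $P\in\Poly_b$ satisfies
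\begin{equation}\label{eq:rational}
|F(z)|e^{-J_S(z)/2}\le h^{-C}\max_{t\in S}|\ell_t(F)|e^{-J_S(z_t)/2}
\end{equation}
for $|z|\le\rho$, and the values $\ell_t(F)$ can be prescribed freely. Prescribe zero except at $t_*$, and recall that $J_S=0$ on $|z|=\rho$. This proves (c).

For (b), let $P\in\Poly_{2|T|}$ interpolate $Gw_T$ at the zeros of $\omega_T$, and put $F=P/w_T$. Hermite's remainder formula gives
\[
G(z)-F(z)=\frac{B_T(z)}{2\pi j}\oint_{|\zeta|=\rho'}\frac{G(\zeta)\,d\zeta}{B_T(\zeta)(\zeta-z)}
\]
for $|z|=1<\rho'<\rho$. Letting $\rho'\uparrow\rho$ and using \eqref{eq:half}, we get
\[
|G(z)-F(z)|\le\frac{\rho\,|B_T(z)|}{\rho-1}\norm G_{\infty,\rho}\le h^{-C}e^{J_S(z)/2}\norm G_{\infty,\rho}.
\]
Use this estimate at the nodes to bound $\ell_t(F)$, apply \eqref{eq:rational}, and use it once more at $z$. This proves (b).\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:subset}}\label{app:subset}

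At a fixed point of the unit circle, each of $|S|$, $U_S$, and $J_S$ is a sum of independent terms bounded by $C\ln\Lambda$, with total variance at most $C\Lambda\ln^2\Lambda$. By Bernstein's inequality, a deviation larger than $C'E_\Lambda$ has probability at most $\Lambda^{-a'-6}$ if $C'$ is large. Take a union bound over a net of the circle with spacing $h/\Lambda$. Each summand is $C/h$-Lipschitz in $z$, and $|S|\le2\Lambda$ on the resulting event. The estimates therefore extend to the whole circle.

The equally spaced grid consists of the midpoints of $m$ equal subintervals of $(0,\pi)$. By the total variation bound in Appendix~\ref{app:interp}, $J_\Theta(z)$ differs by at most $C\ln\Lambda$ from $m$ times the mean of its summand over $t\in(0,\pi)$. For $|z|=1$, Jensen's formula shows that the means of $\ln|\omega_t(z)|$ and $\ln|w_t(z)|$ are $0$ and $2\ln\rho$. By \eqref{eq:cos}, truncation changes the first mean by $O(\sqrt h)$. Since $\lambda m\sqrt h\le1$, the last assertion follows.\hfill$\blacksquare$

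\section{Proof of Theorem~\ref{thm:minimax}(b)}\label{app:minimax}

We draw the system from a fixed finite-dimensional prior and show that the data leave one coordinate undetermined. Put $h=N^{-a-1}$, $E=E_N$, and $E'=E\ln N$. Let $t_*$ be as in \eqref{eq:test}, and let $A=\{t:|\eta_t|=\varepsilon\}$.

\emph{The prior.} Take a subset of $\Theta$ that satisfies Lemma~\ref{lem:subset} with $\lambda=p/2$, and add $O(E)$ grid points to it. This gives a deterministic $T\subset\Theta$ with
\[
|U_T-\tfrac p2U_\Theta|+|J_T-\tfrac p2J_\Theta|\le CE'
\]
on the unit circle, such that $n=2|T|$ satisfies $|A|<n\le|A|+CE$ with probability $1-o(1)$.

Identify $\C^T$ with $\R^n$, equipped with the maximum norm. For $g\in\R^n$, let $F_g=P/w_T$, $P\in\Poly_n$, be determined by $F_g(z_t)=g_te^{J_T(z_t)}$ for $t\in T$. By \eqref{eq:lagrange},
\begin{equation}\label{eq:Fg}
|F_g(z)|\le h^{-C}e^{J_T(z)}\norm g,\qquad|z|\le\rho .
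\end{equation}
Let $g$ be uniform on $Q=[-r,r]^n$, where $r=h^{C'}$ and $C'$ is large, and take $H_0=F_g$. Then $F_g\in\Sclass$. By \eqref{eq:B} and \eqref{eq:test}, $\norm{F_g}_\infty\le e^{-cN}$.

\emph{An equivalent experiment.} Reveal $A$ to the algorithm. For $t\notin A$, replacing $y_t$ by $\eta_t$ changes its law by at most $C_fe^{-c\beta N}$ in total variation. For $t\in A$, write $y_t=R_te^{j\psi_t}$ and $W_t=e^{-j\psi_t}F_g(z_t)$. Then
\begin{align*}
R_t&=\Re W_t+\sqrt{\varepsilon^2-(\Im W_t)^2},\\
\phi_t&=\psi_t-\arcsin(\Im W_t/\varepsilon).
\end{align*}
The second identity shows that, given $g$, the density of $\psi_t$ is $(1+O(e^{-cN}))/(2\pi)$. At a total variation cost of $o(1)$, we may therefore assume two things. The samples outside $A$ are independent of $g$. The $\psi_t$, $t\in A$, are i.i.d.\ uniform and independent of $g$, with $R_t$ given by the first identity.

Complete $A\cup\{t_*\}$ to an $h$-separated set $S$ of exactly $n$ points. This is possible because $nh\to0$. Give the added points, including $t_*$, independent uniform phases $\psi_t$, and define $\ell_t$ with the phases $\psi_t$. Since only $O(E)$ points were added, Lemma~\ref{lem:subset} gives $|U_T-\frac12U_S|\le CE'$ on the unit circle with probability $1-o(1)$.

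Condition on everything except $g$. Define $\Phi:Q\to\R^S$ by
\[
\Phi_t(g)=e^{-J_T(z_t)}\times\begin{cases}R_t-\varepsilon,&t\in A,\\ \ell_t(F_g),&t\in S\setminus A.\end{cases}
\]
The output of the algorithm is a function of $(\Phi_t(g))_{t\in A}$.

\emph{The map is nearly linear.} We have $\Phi(0)=0$, and $\mathsf M=D\Phi(0)$ is the map $g\mapsto(e^{-J_T(z_t)}\ell_t(F_g))_{t\in S}$. Apply Lemma~\ref{lem:interp}(a) with the phases $\psi_t+\arg w_T(z_t)$. With probability $1-o(1)$, it gives $\norm{\mathsf M^{-1}}\le e^{CE'}$. Differentiating the square root and using \eqref{eq:Fg} gives $\norm{D\Phi-\mathsf M}\le e^{-cN}$ on $Q$. For large $N$, the map $\Psi=\mathsf M^{-1}\Phi$ thus satisfies $\norm{D\Psi-I}\le n^{-2}$ on $Q$. It is injective, its Jacobian is at least $1/2$, and $\Psi(Q)\subset(1+1/n)Q$.

\emph{A volume bound.} Put $\delta=r/(3Nn\norm{\mathsf M^{-1}})$, so that $\delta\ge\delta_0=e^{-CE'}$ for a deterministic constant $C$. Let $\mathcal G\subset Q$ be the set of $g$ for which the error of the algorithm is at most $\delta_0e^{J_T(z_*)}$. On $\mathcal G$, the coordinate $\Phi_{t_*}$ is within $\delta$ of a function of the other coordinates. The $N$ translates of $\Phi(\mathcal G)$ by $0,3\delta,\dots,3(N-1)\delta$ in this coordinate are therefore disjoint. Their images under $\mathsf M^{-1}$ lie in $(1+2/n)Q$. Comparing volumes gives
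\[
\tfrac12N\operatorname{vol}\mathcal G\le(1+2/n)^n\operatorname{vol}Q\le e^2\operatorname{vol}Q .
\]
Averaged over the prior, the probability that the error is at most $\delta_0e^{J_T(z_*)}$ is thus $o(1)$. The same holds for at least one deterministic $g$. Finally, \eqref{eq:test} gives $\delta_0e^{J_T(z_*)}\ge\norm{B_\Theta}_\infty^{p/2}e^{-CE'}$.\hfill$\blacksquare$

\end{document}
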